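# On the Lipschitzian properties of variational inequalities over arbitrary convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be any nonempty closed convex set in $R^n$ and let $F:R^n\to R^n$ be continuously differentiable. We prove that if the variational inequality of $F+q$ over $K$ is solvable for every $q$ and its solution set is Lipschitzian in $q$, then the solution is unique for every $q$. For affine $F$, this happens exactly when the Jacobian determinant of Robinson's normal map has one sign and is bounded away from zero almost everywhere. These results remove polyhedrality from the uniqueness theorem of Gowda and Sznajder, and put no smoothness or reducibility assumption in its place. The corresponding local statement is known to fail for general convex sets. We show that it holds when the Aubin property is assumed along the segment joining the normal vector to zero. Finally, among semialgebraic closed convex sets, only the polyhedra have the property that every uniquely solvable affine problem has a Lipschitzian solution map.

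*Keywords:* Variational inequality; Lipschitzian; Normal map; Coherent orientation; Aubin property; Strong regularity

## 1. Introduction

Let $K\subseteq R^n$ be a nonempty closed convex set and let $F:R^n\to R^n$. For $q\in R^n$, denote by $\mathscr S(q)$ the set of all $x\in K$ such that

$$\langle F(x)+q,\;x'-x\rangle\geqslant 0\quad\text{for all } x'\in K. \tag{1}$$

The problem is *affine* when $F(x)=Mx$ for a matrix $M$. With $B$ the closed unit ball, a nonempty-valued solution map $\mathscr S$ is *Lipschitzian* if, for some $\gamma>0$,

$$\mathscr S(q)\subseteq \mathscr S(q')+\gamma\|q-q'\|B\quad\text{for all } q,q'\in R^n.$$

This condition makes no reference to the number of solutions. We ask for which sets $K$ it nevertheless forces uniqueness.

For the nonnegative orthant and affine $F$, uniqueness was proved by Murthy, Parthasarathy and Sabatini [16]. Gowda and Sznajder [11] extended the result to all polyhedral sets. They used the *normal map*

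$$f(z)=M\Pi_K(z)+z-\Pi_K(z), \tag{2}$$

where $\Pi_K$ is the projection onto $K$, together with Robinson's theorem [19] that, for polyhedral $K$, a coherently oriented normal map is a homeomorphism. The Lipschitzian property over the semidefinite cone was later studied in [1].

Much of the subsequent work concerns the local form of the question: does the Aubin property imply strong regularity? (The definitions are in Section 4.) Dontchev and Rockafellar [8] showed that it does for polyhedral sets. Second-order cone and semidefinite programs were treated, at local minimizers, in [5,6]. Ma and Sun [14] then proved the implication for all $C^2$-cone reducible sets, and a covering argument gives the global statement for these sets.

There are two obstacles to going further.

- The local implication is false in general: [14] contains a semialgebraic counterexample in $R^3$.
- The degree arguments require $f$ to be discrete, that is, to have isolated preimages. The index theorem of [14] allows any closed convex set but assumes discreteness, which is then obtained from directional differentiability by a theorem of Fusek [10]. Projections onto convex sets need not be directionally differentiable [21]. Whether the Lipschitzian properties of a map and its inverse alone give discreteness was asked in [3], where this is proved in the plane.

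Our main theorem (Section 3) shows that the global statement holds for **every** closed convex set. It also gives a determinantal criterion that extends Robinson's theorem to all such sets. In Section 4 we obtain a local version, valid for every closed convex set, and use it to treat all continuously differentiable $F$. Section 5 contains applications. There we also show that the other half of the Gowda–Sznajder theorem, that uniqueness implies the Lipschitzian property, fails for some matrix on every nonpolyhedral semialgebraic closed convex set.

## 2. Preliminaries

We write $\delta_K$ for the indicator function of $K$ and $N_K=\partial\delta_K$ for its normal cone map. For a subspace $L$, the *compression* of $M$ to $L$ is $M_L=\Pi_LM|_L$, with the convention $\det M_{\{0\}}=1$. Block triangularity and Jacobi's identity give

$$\det(M\Pi_L+I-\Pi_L)=\det M_L,\qquad \det M_L=\det M\cdot\det (M^{-1})_{L^\perp}, \tag{3}$$

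the second formula for invertible $M$.

Let $\psi$ be a closed proper convex function on $R^n$, with conjugate $\psi^*$. Let $\Gamma_\psi$ be the graph of $\partial\psi$ and let $P_\psi=(I+\partial\psi)^{-1}$. The map $(x,v)\mapsto x+v$ is a homeomorphism of $\Gamma_\psi$ onto $R^n$, with inverse $z\mapsto(P_\psi z,\,z-P_\psi z)$. The map $P_\psi$ is nonexpansive and is the gradient of a convex function. Its derivative, where it exists, is therefore a symmetric matrix with eigenvalues in $[0,1]$. For fixed $M$, the *normal map of $\psi$* is

$$f_\psi=MP_\psi+I-P_\psi,\qquad\text{so that}\quad f_\psi(x+v)=Mx+v\ \text{ for }(x,v)\in\Gamma_\psi.$$

For $\psi=\delta_K$ this is (2).

Let $\mathscr X$ be the set of closed proper convex functions with $\psi(0)=0=\min\psi$, equipped with epi-convergence. The following facts are in [20, Chapter 7 and Theorems 11.34, 12.32, 12.35].

**Theorem 1.** *The space $\mathscr X$ is compact and metrizable. In $\mathscr X$, each of the following is equivalent to $\psi_k\to\psi$:*

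(i) *$\psi_k^*\to\psi^*$;*

(ii) *$\Gamma_{\psi_k}\to\Gamma_\psi$ in the sense of Painlevé and Kuratowski;*

(iii) *$P_{\psi_k}\to P_\psi$ uniformly on bounded sets.*

For $(a,b)\in\Gamma_\psi$ and $r>0$, define the *rescaling*

$$\psi_{a,b,r}(x)=\frac{\psi(a+rx)-\psi(a)-r\langle b,x\rangle}{r^2}.$$

It belongs to $\mathscr X$ and its subdifferential has graph $(\Gamma_\psi-(a,b))/r$. Its normal map is $z\mapsto[f_\psi(a+b+rz)-f_\psi(a+b)]/r$. By Theorem 1, $t\psi_{a,b,r}$ is continuous in $(a,b)\in\Gamma_\psi$ and $r,t>0$. A *blow-up* of $\psi$ at $(a,b)$ is a limit of $\psi_{a,b,r_k}$ with $r_k\downarrow0$.

We use two elementary limits. For $\psi\in\mathscr X$, the functions $t\psi$ converge as $t\downarrow0$ to the indicator of $\operatorname{cl}\operatorname{dom}\psi$, which we denote by $0\psi$. For a closed convex set $E$ and $a\in E$, the functions $\delta_{(E-a)/r}$ converge as $r\downarrow 0$ to the indicator of the tangent cone of $E$ at $a$.

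A Lipschitz map $g$ from an open set $U\subseteq R^n$ to $R^n$ is *uniformly coherently oriented* if, for some $\varepsilon>0$, either $\det g'\geqslant\varepsilon$ almost everywhere or $\det g'\leqslant-\varepsilon$ almost everywhere. For piecewise affine maps this is the usual coherent orientation. The *index* of $g$ at an isolated point of a fiber is its local degree there.

**Theorem 2.** *Let $g$ be Lipschitz and uniformly coherently oriented on a connected open set $U$.*

(i) *Every $z\in U$ is isolated in $g^{-1}(g(z))$. If the index at $z$ is $\pm1$, then $g$ is injective near $z$.*

(ii) *If $U=R^n$, then $g$ is surjective and $g^{-1}$ is Lipschitzian.*

For $n=1$ this is elementary. For $n\geqslant 2$, part (i) follows from Reshetnyak's theorem on quasiregular maps [18, Section I.4]. For (ii), the map has bounded length distortion [15, Theorem 2.16]. A maximal lift of a segment [18, Section II.3] thus has length at most a fixed multiple of the length of the segment, and so is defined on the whole segment.

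The last tool is due to Plastock [17].

**Theorem 3.** *Let $g:R^n\to R^n$ be a local homeomorphism. Suppose that every continuous path $p:[0,1)\to R^n$ for which $g\circ p$ is affine has a limit at $1$. Then $g$ is a homeomorphism.*

## 3. Lipschitzian characterizations

Here is the main result.

**Theorem 4.** *Let $K\subseteq R^n$ be a nonempty closed convex set, let $F(x)=Mx$, and let $f$ be the normal map* (2). *The following are equivalent:*

(a) *$\mathscr S$ is nonempty-valued and Lipschitzian on $R^n$.*

(b) *$\mathscr S(q)$ is a singleton for every $q$, and $\mathscr S$ is Lipschitzian.*

(c) *$f$ is uniformly coherently oriented.*

(d) *$\mathscr S$ is nonempty-valued and, for some $\gamma>0$,*
$$\operatorname{dist}(\Pi_K(z),\mathscr S(q))\leqslant\gamma\|f(z)+q\|\quad\text{for all } z,q\in R^n.$$

The proof is by induction on the dimension, through blow-ups. A blow-up of $\delta_K$ records the curvature of $K$ and need not be an indicator function, so we have to work with convex functions.

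Call $\psi$ *$\gamma$-regular* (for $M$) if for all $(x,v)\in\Gamma_\psi$ and $y\in R^n$ there is $(x',v')\in\Gamma_\psi$ with

$$Mx'+v'=y,\qquad\|x'-x\|\leqslant\gamma\|y-Mx-v\|. \tag{4}$$

This says that $(M+\partial\psi)^{-1}$ is nonempty-valued and Lipschitzian with constant $\gamma$. With $c=1+\gamma+\gamma\|M\|$, it implies

$$\operatorname{dist}(z,f_\psi^{-1}(y))\leqslant c\,\|y-f_\psi(z)\|. \tag{5}$$

In particular, $f_\psi$ is open and surjective.

Regularity of one function does not give uniqueness (see Section 5). However, $t\delta_K=\delta_K$, so regularity of $\delta_K$ is also regularity of all its multiples. This stronger property survives blow-ups, and it is enough.

**Theorem 5.** *Let $\psi$ be a closed proper convex function on $R^n$. If there is $\gamma>0$ such that $t\psi$ is $\gamma$-regular for every $t>0$, then $f_\psi$ is a homeomorphism.*

We need five lemmas. Call a $\gamma$-regular $\psi\in\mathscr X$ *simple* if $f_\psi^{-1}(0)=\{0\}$. Whenever $f_\psi^{-1}(0)=\{0\}$, write $\deg\psi$ for the index of $f_\psi$ at $0$. The matrix $M$ and the number $\gamma$ are fixed in the lemmas.

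**Lemma 1.** (i) *Rescalings and limits of $\gamma$-regular functions are $\gamma$-regular.*

(ii) *The simple functions form a compact set on which $\deg$ is locally constant.*

(iii) *Let $\mathscr A_k$ be connected subsets of $\mathscr X$. Suppose that every limit of a sequence $\varphi_j\in\mathscr A_{k_j}$ with $k_j\to\infty$ is simple. If $\alpha_k,\beta_k\in\mathscr A_k$ converge to $\alpha,\beta$, then $\deg\alpha=\deg\beta$.*

**Proof.** (i) Condition (4) is unchanged by translating and dilating the graph. If $\psi_k\to\psi$, approximate $(x,v)\in\Gamma_\psi$ by points of $\Gamma_{\psi_k}$ and apply (4) to them. The resulting points are bounded, and any cluster point satisfies (4) for $\psi$.

(ii) By (5), a $\gamma$-regular $\psi\in\mathscr X$ is simple exactly when $\|z\|\leqslant c\|f_\psi(z)\|$ for all $z$. This condition is closed. It also keeps the normal maps away from zero on the unit sphere, so uniform convergence on $B$ preserves the degree.

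(iii) Split the simple functions into those of degree $\deg\alpha$ and the rest. These two compact sets have disjoint open neighborhoods. By compactness of $\mathscr X$, the union of the neighborhoods contains $\mathscr A_k$ for large $k$. Since $\mathscr A_k$ is connected and $\alpha_k\to\alpha$, the set $\mathscr A_k$ eventually lies in the first neighborhood. Hence $\beta$ is not in the second. □

For a symmetric matrix $D$ with eigenvalues in $[0,1]$, let $\psi_D\in\mathscr X$ be the function with $P_{\psi_D}=D$. If $P_\psi$ has derivative $D$ at $a+b$, where $(a,b)\in\Gamma_\psi$, then $\psi_{a,b,r}\to\psi_D$ as $r\downarrow0$.

**Lemma 2.** *If $t\psi_D$ is $\gamma$-regular for $0<t\leqslant1$, then $\det(MD+I-D)$ has absolute value at least $c^{-n}$ and has the sign of $\det M_{\operatorname{ran}D}$. If $t\psi_D$ is $\gamma$-regular for all $t>0$, it also has the sign of $\det M_{\ker(I-D)}$.*

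**Proof.** We have $P_{t\psi_D}=D_t:=D(D+t(I-D))^{-1}$. By (5), the matrix $MD_t+I-D_t$ has an inverse of norm at most $c$. Its determinant therefore has absolute value at least $c^{-n}$ and a sign independent of $t$. Now $D_t\to\Pi_{\operatorname{ran}D}$ as $t\to0$ and $D_t\to\Pi_{\ker(I-D)}$ as $t\to\infty$. Apply (3). □

**Lemma 3.** *Suppose that $\psi$ is simple and that $t\psi$ is $\gamma$-regular for $0<t\leqslant1$. Then there is a closed convex cone $C$ such that $\delta_C$ is simple and $\deg\delta_C=\deg\psi$.*

**Proof.** If $s\psi$ is simple, then (4) with $y=0$ gives $\|x\|\leqslant\gamma\|Mx+sv\|$ on $\Gamma_\psi$. Let $0<t\leqslant s$ satisfy $\gamma\|M\|(s/t-1)<1$. If $(x,v)\in\Gamma_\psi$ and $Mx+tv=0$, then $Mx+sv=(1-s/t)Mx$. Hence $x=0$ and $v=0$, so $t\psi$ is simple. The permitted ratio $s/t$ does not depend on $s$. Thus $t\psi$ is simple for all $t\in(0,1]$, and also for $t=0$ by Lemma 1.

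Write $0\psi=\delta_E$. The rescalings $\delta_{E/r}$, $0<r\leqslant1$, are simple, and they converge to $\delta_C$, where $C$ is the tangent cone of $E$ at $0$. We have joined $\psi$ to $\delta_C$ by a path of simple functions, and the degree is constant along it. □

**Lemma 4.** *Let $(a,b)\in\Gamma_\psi$ and $\bar z=a+b$. Suppose that $f_\psi$ is uniformly coherently oriented near $\bar z$ and that* (5) *holds for $y=f_\psi(\bar z)$ and $z$ near $\bar z$. Then every blow-up $\varphi$ of $\psi$ at $(a,b)$ satisfies $f_\varphi^{-1}(0)=\{0\}$. If $\deg\varphi=\pm1$, then $f_\psi$ is injective near $\bar z$.*

**Proof.** By Theorem 2, $\bar z$ is isolated in its fiber. So (5) becomes $\|z-\bar z\|\leqslant c\|f_\psi(z)-f_\psi(\bar z)\|$ near $\bar z$. In the limit, $\|z\|\leqslant c\|f_\varphi(z)\|$ for all $z$. The rescaled normal maps converge uniformly on $B$, so $\deg\varphi$ is the index of $f_\psi$ at $\bar z$. Apply Theorem 2 again. □

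**Lemma 5.** *Let $F$ be continuous and let $(F+\partial\psi)^{-1}$ be nonempty-valued and Lipschitzian. If $g=F\circ P_\psi+I-P_\psi$ is locally injective, then it is a homeomorphism.*

**Proof.** By invariance of domain, $g$ is a local homeomorphism. Let $p$ be a continuous path with $g(p(s))=y+sw$ for $0\leqslant s<1$, and put $x(s)=P_\psi p(s)$. Let $\gamma$ be the Lipschitz constant of $(F+\partial\psi)^{-1}$. For $s'$ near $s$, there is $x'\in(F+\partial\psi)^{-1}(y+s'w)$ with
$$\|x'-x(s)\|\leqslant\gamma\|w\|\,|s'-s|.$$
The point $x'+y+s'w-F(x')$ is a preimage of $y+s'w$ under $g$, and it tends to $p(s)$ as $s'\to s$. By local injectivity it equals $p(s')$, so $x'=x(s')$. Hence $x(\cdot)$ is Lipschitz and has a limit at $1$. So does $p(s)=x(s)+y+sw-F(x(s))$, and Theorem 3 applies. □

**Proof of Theorem 5.** Let $\mathscr C=\mathscr C(M,\gamma)$ be the set of $\psi\in\mathscr X$ all of whose positive multiples are $\gamma$-regular. By Lemma 1 and the identity $t\psi_{a,b,r}=(t\psi)_{a,tb,r}$, this set is closed under limits, multiples and rescalings. After a rescaling, it suffices to treat $\psi\in\mathscr C$.

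We use induction on $n$, for all $M$ and $\gamma$ at once. The case $n=0$ is trivial. For $n=1$, a continuous open surjection of $R$ is strictly monotone. Let $n\geqslant2$.

*Step 1: degenerate functions.* Call $\psi\in\mathscr C$ *degenerate* if $\operatorname{dom}\psi$ or $\operatorname{dom}\psi^*$ has empty interior. If $\psi$ vanishes on a line $Re$, then $\operatorname{dom}\psi^*\subseteq e^\perp$, so $\psi$ is degenerate. The same holds if $\psi^*$ vanishes on such a line. We show that the theorem is true for degenerate functions.

Suppose that $\operatorname{dom}\psi$ spans a proper subspace $W$. For $x\in W$,
$$y\in Mx+t\,\partial\psi(x)\iff\Pi_Wy\in M_Wx+t\,\partial(\psi|_W)(x).$$
Thus $\psi|_W\in\mathscr C(M_W,\gamma)$. By induction $x$ is determined by $y$, and then so is $v=y-Mx$. Hence the open surjection $f_\psi$ is a homeomorphism.

If $\operatorname{dom}\psi$ has an interior point, blowing up $0\psi$ there shows that the zero function belongs to $\mathscr C$, so $M$ is invertible. The theorem is therefore proved for singular $M$, and we assume from now on that $M$ is invertible.

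The equations $Mx+v=y$ and $M^{-1}v+x=M^{-1}y$ are equivalent. So the conjugate of a $\gamma$-regular function is $\gamma^*$-regular for $M^{-1}$, with $\gamma^*=(1+\gamma\|M\|)\|M\|$. A comparison of graphs gives

$$(t\psi_{a,b,r})^*=t^{-1}(\psi^*)_{b,a,r/t}. \tag{6}$$

Consequently $\psi\in\mathscr C(M,\gamma)$ implies $\psi^*\in\mathscr C(M^{-1},\gamma^*)$. Moreover, one of the two normal maps is injective exactly when the other is. If $\operatorname{dom}\psi^*$ has empty interior, we apply the preceding case to $\psi^*$.

*Step 2: if $\psi\in\mathscr C$ is nondegenerate, then $f_\psi$ is uniformly coherently oriented.* Call a subspace $L$ a *flat* of $\psi$ if $\delta_L$ is a limit of functions $t\psi_{a,b,r}$ with $t>0$. We claim that

$$\det M_L\cdot\det M>0\quad\text{for every flat } L\neq\{0\}. \tag{7}$$

Let $\psi_k\to\delta_L$ be functions of the stated form, and fix a unit vector $e\in L$. We shall deform $\psi_k$ to the zero function while keeping it nearly zero along $Re$.

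The set $E_k=\operatorname{cl}\operatorname{dom}\psi_k$ contains $0$ and has nonempty interior. By epi-convergence, for every $\lambda\in R$ there are points

$$x_k\to\lambda e\quad\text{with}\quad\psi_k(x_k)\to0. \tag{8}$$

A diagonal argument gives numbers $\ell_k\to\infty$ and points $p_k^\pm\in E_k$ with $\|p_k^\pm\mp \ell_ke\|\to0$. Choose $w_k\in\operatorname{int}E_k$ with $w_k\to0$, and put
$$y_k=\tfrac12w_k+\tfrac14(p_k^++p_k^-),\qquad h_k=\tfrac14(p_k^+-p_k^-).$$
Then $y_k\in\operatorname{int}E_k$, $y_k\to0$, and $y_k\pm h_k\in E_k$. Let $\mathscr A_k$ consist of the zero function and the three families
$$t\psi_k\ \ (0\leqslant t\leqslant1),\qquad\delta_{E_k-sy_k}\ \ (0\leqslant s\leqslant1),\qquad\delta_{(E_k-y_k)/r}\ \ (0<r\leqslant1).$$
Consecutive families share an endpoint, and the third converges to the zero function as $r\downarrow0$. So $\mathscr A_k$ is a connected subset of $\mathscr C$ containing $\psi_k$ and the zero function.

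Let $\varphi$ be a limit of members of $\mathscr A_k$ along a sequence $k\to\infty$, and fix $\lambda\in R$. There are points tending to $\lambda e$ at which the values of these members tend to zero:

- for the first family, the points $x_k$ of (8);
- for the second, the points $x_k-sy_k$;
- for the third and for the zero function, the points $(2\lambda/\ell_k)h_k$.

Hence $\varphi(\lambda e)=0$ for all $\lambda$. By Step 1, $\varphi$ is simple. Lemma 1(iii) shows that $\delta_L$ and the zero function have the same degree. By (3), this is (7).

By (6) and Theorem 1, $L^\perp$ is a flat of $\psi^*$ whenever $L$ is a flat of $\psi$. Applying (7) to $\psi^*$ and $M^{-1}$, and using (3), we obtain

$$\det M_L>0\quad\text{for every flat } L\neq R^n. \tag{9}$$

Now let $D=P_\psi'(z)$ at a point of differentiability. Then $\psi_D\in\mathscr C$, and both $\operatorname{ran}D$ and $\ker(I-D)$ are flats, by the limits in the proof of Lemma 2. That lemma gives $|\det f_\psi'(z)|\geqslant c^{-n}$, and says that $\det f_\psi'(z)$ has the sign of $\det M_L$ for each of these two flats.

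If $\det M>0$, this sign is positive by (7) and the convention $\det M_{\{0\}}=1$.

If $\det M<0$, then (7) and (9) allow only the flats $\{0\}$ and $R^n$, and these have opposite signs. Thus $\operatorname{ran}D=\ker(I-D)$, and $D$ is $0$ or $I$. A Lipschitz map $P$ with only these two derivatives is affine; this is an easy case of the rigidity theorem in [2]. Indeed, the off-diagonal partial derivatives vanish, so the $j$th component $P_j$ depends only on $z_j$. The identity $P_1'(z_1)=P_2'(z_2)$ almost everywhere then makes $P'$ constant. So the sign is constant in this case too.

*Step 3: if $C$ is a closed convex cone and $\delta_C$ is simple, then $\deg\delta_C=\pm1$.* Since $t\delta_C=\delta_C$, we have $\delta_C\in\mathscr C$. By Step 1 we may assume that it is nondegenerate. By Step 2, its normal map $g$ is then uniformly coherently oriented.

If $n=2$, the cone $C$ is generated by two independent vectors, and $g$ is linear on each of four sectors. Each image sector has angle in $(0,\pi)$, and all four have the same orientation. Hence $0<2\pi|\deg\delta_C|<4\pi$.

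Let $n\geqslant3$, and let $\varphi$ be a blow-up of $\delta_C$ at $(a,b)\neq(0,0)$. If $a\neq0$, then $\langle a,b\rangle=0$ and $a+r\lambda a\in C$ for each $\lambda$ and small $r$. So $\varphi$ vanishes on $Ra$. If $b\neq0$, the same argument for the polar cone, with (6), shows that $\varphi^*$ vanishes on $Rb$. In either case $\deg\varphi=\pm1$ by Step 1.

By Lemma 4, $g$ is locally injective away from the origin. It is positively homogeneous and vanishes only at the origin. Hence it is a proper local homeomorphism of $R^n\setminus\{0\}$ to itself, and so a covering map. This space is simply connected, so $g$ is a homeomorphism.

*Step 4: conclusion.* Let $\psi\in\mathscr C$ be nondegenerate, and let $\varphi\in\mathscr C$ be a blow-up of $\psi$ at any point of $\Gamma_\psi$. By Step 2 and Lemma 4, $\varphi$ is simple. By Lemma 3 and Step 3, $\deg\varphi=\pm1$. Thus $f_\psi$ is locally injective by Lemma 4, and is a homeomorphism by Lemma 5. □

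Step 3 follows the pattern of the piecewise affine argument of Kuhn and Löwen [13]. Once Step 2 is available, it could also be deduced from the index theorem of [14]. Step 2 is what replaces the assumption of discreteness.

**Proof of Theorem 4.** Since $\mathscr S(q)=(M+N_K)^{-1}(-q)$, both (a) and (d) say that $\delta_K$ is $\gamma$-regular for some $\gamma$. Theorem 5 gives (a) $\Rightarrow$ (b).

Under (b), $f$ is a homeomorphism, and its inverse is Lipschitz by (5). Wherever $f'$ exists, $|\det f'|\geqslant c^{-n}$, and the sign of $\det f'$ is the degree of the homeomorphism. This is (c).

Finally, (c) $\Rightarrow$ (a) follows from Theorem 2(ii), because $\mathscr S(q)=\Pi_K(f^{-1}(-q))$ and $\Pi_K$ is nonexpansive. □

## 4. Strong regularity and nonlinear problems

In this section $F:R^n\to R^n$ is continuously differentiable. Let $\bar x\in\mathscr S(\bar q)$. The map $\mathscr S$ has the *Aubin property* at $(\bar q,\bar x)$ if, for some $\gamma>0$ and some neighborhood $U$ of $\bar x$,
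$$\mathscr S(q)\cap U\subseteq\mathscr S(q')+\gamma\|q-q'\|B\quad\text{for all } q,q'\text{ near }\bar q.$$
It is *strongly regular* there if, for some neighborhood $U$ of $\bar x$, the map $q\mapsto\mathscr S(q)\cap U$ is single-valued and Lipschitz near $\bar q$. Neither property changes when $F$ is replaced by its linearization at $\bar x$ [7].

The point $\bar x$ also solves (1) for each of the vectors
$$q_t=t\bar q-(1-t)F(\bar x),\qquad0\leqslant t\leqslant1.$$
The counterexample of [14] shows that the Aubin property at $t=1$ alone does not imply strong regularity. The whole segment does.

**Theorem 6.** *Let $K$ be any nonempty closed convex set and let $F$ be continuously differentiable. If $\mathscr S$ has the Aubin property at $(q_t,\bar x)$ for every $t\in[0,1]$, then it is strongly regular at $(\bar q,\bar x)$. In particular, the two properties are equivalent at every solution with $F(\bar x)+\bar q=0$.*

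**Proof.** After linearizing and absorbing a constant into $q$, we may assume $F(x)=Mx$. Put $\psi=\delta_K$ and $\bar v=-M\bar x-\bar q$. For $\rho>0$, let
$$\Gamma(\rho)=\{(a,b)\in\Gamma_\psi:\ \|a-\bar x\|\leqslant\rho,\ \operatorname{dist}(b,[0,\bar v])\leqslant\rho\}.$$
By compactness of the segment, there are $\gamma,\rho>0$ such that (4) can be satisfied whenever $(x,v)\in\Gamma(2\rho)$ and $\|y-Mx-v\|\leqslant\rho$. The set $\Gamma(\rho)$ is preserved by $(a,b)\mapsto(a,tb)$ for $0\leqslant t\leqslant1$. Also,

$$t\psi_{a,b,r}=\psi_{a,tb,r}\qquad(t\geqslant 0). \tag{10}$$

Consider a limit $\varphi$ of functions $\psi_{a_k,b_k,r_k}$ with $(a_k,b_k)\in\Gamma(\rho)$ and $r_k\downarrow0$. We record two facts.

(A) *$\varphi$ is $\gamma$-regular.* The proof of Lemma 1(i) applies, since it uses only points within $O(r_k)$ of $(a_k,b_k)$ and residuals of size $O(r_k)$.

(B) *If also $b_k\to0$, then $\varphi$ is simple.* For each $t>0$, we have $(a_k,tb_k)\in\Gamma(\rho)$ for large $k$. By (10) and (A), every $t\varphi$ is $\gamma$-regular, and Theorem 5 applies.

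Let $W$ be the subspace parallel to the affine hull of $K$. Fix $a_0$ in the relative interior of $K$ with $\|a_0-\bar x\|\leqslant\rho$. Suppose that $\Pi_K$ has derivative $D$ at $z=a+b$, where $(a,b)\in\Gamma(\rho)$, and put $L=\operatorname{ran}D$. By (10) and (A), $t\psi_D$ is $\gamma$-regular for $0<t\leqslant1$. By Lemma 2, $|\det f'(z)|\geqslant c^{-n}$ and $\det f'(z)$ has the sign of $\det M_L$.

Choose $t_k,r_k\downarrow0$ with $\psi_{a,t_kb,r_k}\to\delta_L$. The sets
$$\mathscr A_k=\{\psi_{a,tb,r_k}:0\leqslant t\leqslant t_k\}\cup\{\psi_{a',0,r_k}:a'\in[a,a_0]\}$$
are connected, and all their limits are simple by (B). Since $\psi_{a_0,0,r_k}\to\delta_W$, Lemma 1(iii) shows that $\det M_L$ has the sign of $\det M_W$. This sign does not depend on $z$. Hence $f$ is uniformly coherently oriented near $\bar z=\bar x+\bar v$.

Let $\varphi$ be a blow-up of $\psi$ at $(\bar x,\bar v)$. By (10) and (A), $t\varphi$ is $\gamma$-regular for $0<t\leqslant1$. By Lemma 4, $\varphi$ is simple. Lemma 3 and Theorem 5 give $\deg\varphi=\pm1$, so $f$ is injective near $\bar z$ by Lemma 4.

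If $x\in\mathscr S(q)$ and $(q,x)$ is near $(\bar q,\bar x)$, then $x-Mx-q$ is a preimage of $-q$ near $\bar z$. Such a solution is therefore unique. The Aubin property supplies its existence and its Lipschitz dependence on $q$. □

The global result now extends to nonlinear problems.

**Theorem 7.** *Let $K$ be any nonempty closed convex set and let $F$ be continuously differentiable. If $\mathscr S$ is nonempty-valued and Lipschitzian on $R^n$, then* (1) *has exactly one solution for every $q$.*

**Proof.** The Aubin property holds at every point of the graph of $\mathscr S$. By Theorem 6, so does strong regularity. Hence $F\circ\Pi_K+I-\Pi_K$ is locally injective, and Lemma 5 shows that it is a homeomorphism. □

## 5. Applications

When $K$ is a cone and $F(x)=Mx$, problem (1) is the linear complementarity problem over $K$. The next result extends the theorem of [16] from the orthant to all closed convex cones.

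**Corollary 1.** *For a closed convex cone $K$ and a matrix $M$, the following are equivalent:*

(i) *$\mathscr S$ has the Aubin property at $(0,0)$.*

(ii) *$\mathscr S$ is nonempty-valued and Lipschitzian on $R^n$.*

(iii) *$\mathscr S$ is single-valued and Lipschitzian on $R^n$.*

**Proof.** We have $0\in\mathscr S(0)$ and $\mathscr S(\lambda q)=\lambda\mathscr S(q)$ for $\lambda>0$, so (i) and (ii) are equivalent. Apply Theorem 4. □

Theorem 5 also covers problems with a homogeneous convex term, such as an arbitrary norm.

**Corollary 2.** *Let $\psi\in\mathscr X$ be positively homogeneous of degree $p\geqslant1$, with $p\neq2$. If $(M+\partial\psi)^{-1}$ is nonempty-valued and Lipschitzian on $R^n$, then it is single-valued.*

**Proof.** Since $\psi_{0,0,r}=r^{p-2}\psi$, every positive multiple of $\psi$ is a rescaling of $\psi$. Apply Lemma 1(i) and Theorem 5. □

The degree $2$ must be excluded, as the following example shows; see [12,14] for examples of this kind. In polar coordinates on $R^2$, let $h=r^2\cos3\theta$. Its gradient is Lipschitz, and away from the origin
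$$\det\nabla^2h=-14\cos^23\theta-9\sin^23\theta\leqslant-9.$$
For large $\mu$, the function $\psi=h+\frac\mu2\|\cdot\|^2$ belongs to $\mathscr X$. With $M=-\mu I$ we have $M+\partial\psi=\nabla h$. Its inverse is nonempty-valued and Lipschitzian by Theorem 2. But $\nabla h(-x)=\nabla h(x)$, so the inverse is not single-valued.

For polyhedral $K$, unique solvability of the affine problem for all $q$ implies the Lipschitzian property [11, Theorem 10]. Unlike the implication in Theorem 4, this one does depend on polyhedrality. The result below is in the spirit of the characterization of polyhedra by Walkup and Wets [22].

**Theorem 8.** *Let $K$ be a nonempty closed convex semialgebraic set. Then $K$ is polyhedral if and only if $\mathscr S$ is Lipschitzian for every matrix $M$ whose affine problem has exactly one solution for each $q$.*

**Proof.** Suppose that $K$ is not polyhedral. We construct a matrix for which the solution is unique but not Lipschitzian. Working in the affine hull of $K$, we may assume that $K$ has nonempty interior and $n\geqslant2$. We use the standard stratification and dimension theorems for semialgebraic sets [4].

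A dense open semialgebraic part of the boundary of $K$ is a $C^2$ hypersurface with finitely many components. Let $\nu$ be its outer unit normal. If $\nu'$ vanished identically, finitely many supporting hyperplanes would cover the boundary, and $K$ would be polyhedral. So $\nu'\neq 0$ somewhere. Let $Y$ be the set of pairs of unit vectors $(d,u)$ such that, at some point $x$ of this hypersurface,
$$u=\nu(x),\qquad d\perp u,\qquad\nu'(x)d\neq0.$$
The vectors $u$ that occur form a set of dimension at least $1$. For each of them, the vectors $d$ fill a set of dimension $n-2$. Thus $\dim Y\geqslant n-1$.

For $w=(x,v)$ in the graph of $N_K$, let $A_w$ be the subspace parallel to the smallest face of $K$ containing $x$. Let $V_w$ be the subspace parallel to the smallest face of $N_K(x)$ containing $v$. These depend semialgebraically on $w$. Let $Z$ be the set of pairs of unit vectors lying in $A_w\times V_w$ for some $w$.

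Fix $k,l\geqslant1$ and consider the triples $(w,d,u)$ with $\dim A_w=k$, $\dim V_w=l$, and unit vectors $d\in A_w$, $u\in V_w$. The graph of $N_K$ has dimension $n$, so these triples form a set of dimension at most $n+k+l-2$. All points of $w+(A_w\times V_w)$ near $w$ lie in the graph and have the same two subspaces. Hence every nonempty fiber of the projection $(w,d,u)\mapsto(d,u)$ has dimension at least $k+l$. It follows that $\dim Z\leqslant n-2$.

Choose $(d,u)\in Y\setminus Z$, with corresponding boundary point $x_0$, and put
$$M=I-dd^T+ud^T-du^T.$$
Then $Md=u$. Also $\langle Mx,x\rangle=\|x\|^2-\langle d,x\rangle^2$ is nonnegative and vanishes only on $Rd$.

*Existence.* If $d$ or $-d$ were a recession direction of $K$, the corresponding ray from $x_0$ would lie in $K$ and in the tangent hyperplane. This would give $\nu'(x_0)d=0$. So $M$ is positive definite on the recession cone of $K$. It is therefore coercive on $K$, and every $\mathscr S(q)$ is nonempty [9, Section 2.2].

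*Uniqueness.* Suppose $Mx+v=Mx'+v'$ with $v\in N_K(x)$ and $v'\in N_K(x')$. The three numbers
$$\langle M(x-x'),x-x'\rangle,\qquad\langle v,x-x'\rangle,\qquad\langle v',x'-x\rangle$$
are nonnegative and have sum zero, so all of them vanish. Hence $x-x'=\tau d$ and $v-v'=-\tau u$ for some $\tau$, and both $v$ and $v'$ are normal to $K$ at $(x+x')/2$. If $\tau\neq0$, the midpoint $w$ of $(x,v)$ and $(x',v')$ satisfies $(d,u)\in A_w\times V_w$. This contradicts $(d,u)\notin Z$.

*Failure of the Lipschitzian property.* Take a boundary curve $x(s)=x_0+sd+O(s^2)$. For $s>0$,
$$\mathscr S(-Mx(s))=\{x(s)\},\qquad\mathscr S(-Mx_0-su)=\{x_0\}.$$
The two data vectors differ by $O(s^2)$, while the two solutions are at distance $s+O(s^2)$. □

Some restriction on $K$ is needed in Theorem 8. Let $K\subset R^2$ be the convex hull of $(-1,0)$, $(0,0)$ and the points $(1/j,1/j^2)$, $j\geqslant1$. It has infinitely many edges, and their directions form a compact set. Almost everywhere, $\Pi_K'$ is $0$, $I$, or the projection onto an edge direction, and each of these values is taken on an open set. If the affine problem is uniquely solvable for all $q$, then $f$ is a homeomorphism, so the corresponding determinants are nonzero and have one sign. By compactness they are bounded away from zero, and $\mathscr S$ is Lipschitzian by Theorem 4.

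## 6. Concluding remarks

For a continuously differentiable map and any closed convex set in $R^n$, a nonempty-valued Lipschitzian solution map is single-valued. In the equivalence of Gowda and Sznajder, polyhedrality is thus needed only to pass from uniqueness to the Lipschitzian property.

Our proof uses a uniform Lipschitz constant in order to take limits, and finite dimension in order to run the induction. In the polyhedral affine case, openness of the normal map already implies uniqueness [11]. We have not determined whether openness alone suffices for an arbitrary closed convex set.
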